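# The Computational Price of an Unknown Class Prior in Positive-Unlabeled Learning with Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational learning from positive and unlabeled (PU) data does not use the class prior. If the chance that a positive instance is labeled varies by a factor of at most $1+\delta$, its exact population solution has excess risk at most $\delta$. We determine, up to an additive $O(\delta)$, how much of this guarantee survives in polynomial time. We consider monotone single-index posteriors with an unknown link, arbitrary distributions of bounded-precision features, and an anchor set of mass at least $a\le 1/2$. If the class prior is supplied, or if running time is unlimited, the optimal excess risk is $\Theta(\delta)$. With neither, it lies between $V(\delta/a)-\delta$ and $V(\delta/a)+2\delta$, where $V$ is the value of an explicit game. This function satisfies $V(\kappa)\sim\kappa/16$ as $\kappa\to0$ and $V(\kappa)=\frac12-\frac1{2\kappa}$ for $\kappa\ge3$. The upper bound is attained by descent on a variational loss. The lower bound assumes subexponential hardness of continuous learning with errors and holds for all polynomial-time learners. Under this assumption, an arbitrarily small selection bias makes the class prior computationally necessary for rare anchors, although it is statistically dispensable.

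## 1 Introduction

In PU learning, a binary classifier is trained from labeled positive instances and unlabeled instances. Methods based on risk estimation [2, 3] need the class prior $\pi_P=\mathbb P(y=+1)$. The prior is usually estimated first, under the assumption that some *anchor set* of instances is certainly positive or under a related irreducibility condition [4–6].

Chen, Liu, Wang, Zhao and Wu [1] asked whether this step can be avoided. Their method, VPU, fits the ratio of the labeled and unlabeled densities with a variational loss and divides the result by its maximum. They also allowed selection bias. If the labeled density lies between $c_1$ and $c_2$ times the positive density and an anchor set exists, the exact population solution has excess risk at most $\delta=c_2/c_1-1$ [1, Theorem 8]. This bound depends neither on the prior nor on the size of the anchor set.

**Problems of prior-free learning.** The bound presumes that the maximum of the density ratio can be found. In high dimension this is a search problem, and a learner that misses the anchor set gets the scale of every prediction wrong. The experiments in [1] show a related difficulty: under selection bias the estimated prior deteriorates, while a learner given the true prior remains accurate. So the question of [1] has an algorithmic form. *Can an efficient learner do as well without the class prior as with it?*

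**Contributions.** We answer this question for monotone single-index models, with $a$ a lower bound on the mass of the anchor set. Table 1 gives the optimal worst-case excess risk.

**Table 1.** Optimal excess risk for $0<\delta\le1$ and $0<a\le1/2$ under Assumptions 1–3. Only the lower bound in the last entry needs the hardness assumption (Assumption 9).

| | Class prior given | Class prior not given |
|---|---|---|
| Unlimited time | $\Theta(\delta)$ | $\Theta(\delta)$ |
| Polynomial time | $\Theta(\delta)$ | between $V(\delta/a)-\delta$ and $V(\delta/a)+2\delta$ |

The last entry has order $\min\{1,\delta/a\}$. For example, take a bias of $\delta=1\%$ and an anchor mass of $a=0.1\%$. Excess risk arbitrarily close to $1\%$ is attainable with the prior, and also with unlimited time. The best efficient learner without the prior has worst-case excess risk between $44\%$ and $47\%$.

One quantity governs both bounds. On a region where the posterior appears to equal $\sigma$, selection bias can conceal anchor points that make up a fraction $\delta\sigma/(1-\sigma)$ of the region. Our algorithm ensures that no more is concealed, and our reduction conceals that much from every efficient algorithm.

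## 2 Problem setting and notations

Features lie in $\mathcal X=\{x\in\mathbb Z^d:\|x\|_\infty\le2^b\}$ and have an arbitrary distribution $f$. Write $\Phi^*(x)=\mathbb P(y=+1\mid x)$, $\pi_P=\mathbb E_f[\Phi^*]$ and $f_P=\Phi^*f/\pi_P$. Fix rational numbers $\delta\in(0,1]$ and $a\in(0,1)$.

**Assumption 1 (selection bias).** Unlabeled data are i.i.d. from $f$. Labeled data are independent of them and i.i.d. from $f_P'$, where $c_1f_P\le f_P'\le c_2f_P$ for unknown constants with $c_2\le(1+\delta)c_1$.

**Assumption 2 (anchor set).** $f(\{\Phi^*=1\})\ge a$.

**Assumption 3 (single index).** $\Phi^*(x)=\varphi(w\cdot x)$ for an unknown $w\in\mathbb R^d$ and an unknown nondecreasing $\varphi:\mathbb R\to[0,1]$.

The first two assumptions are those of [1], with the anchor mass made explicit. We impose no margin, norm bound or continuity of $\varphi$, and the classes may overlap.

The excess misclassification risk of $g:\mathcal X\to\{\pm1\}$ is
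$$\mathcal E(g)=\mathbb E_f\big[(1-2\Phi^*)_+1_{g=+1}+(2\Phi^*-1)_+1_{g=-1}\big].$$
A learner knows $d,b,\delta,a$, draws samples, and outputs a classifier of any form. It may be randomized. It is *efficient* if training and prediction take time polynomial in $d$ and $b$. The *optimal excess risk* of a class of learners is the infimum, over that class, of the supremum of $\mathbb E\,\mathcal E(g)$ over all $d$, $b$ and all instances satisfying Assumptions 1–3.

Put $r=f_P'/f$ and $\lambda=c_2/\pi_P$. Since $c_1\le1\le c_2$ and $\pi_P\ge a$,
$$\frac{\lambda\Phi^*}{1+\delta}\le r\le\lambda\Phi^*,\qquad 1\le\lambda\le\Lambda\triangleq\lceil2/a\rceil.\tag{1}$$
We also write $\bar x=(1,x)$ and $\psi(u)=u/(1-u)$. The symbol $\mathbb E_D$ denotes expectation under $f$ conditioned on $D$.

## 3 Variational learning under selection bias

### 3.1 Variational principle

We use the least-squares loss
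$$\mathcal L(h)=\mathbb E_f[h^2]-2\mathbb E_{f_P'}[h]=\mathbb E_f[(h-r)^2]-\mathbb E_f[r^2]$$
of [7]. At $h=\Phi/\mathbb E_f[\Phi]$ it is the loss $\mathcal L_2$ proposed in the supplement of [1]. We do not seek a global minimizer. We seek a piecewise constant function that cannot be improved much, to first order, by an affine perturbation on any piece.

**Definition 4.** A *$\tau$-stationary system* consists of disjoint cells $D_k$ of positive $f$-mass, with total mass at least $1-\tau$, and values $v_k\ge0$ such that
$$\big|\mathbb E_{D_k}[(r-v_k)\ell]\big|\le\tau\,\mathbb E_{D_k}|\ell|\quad\text{for all }k\text{ and all affine }\ell.\tag{2}$$

Stationarity determines the posterior up to the unknown scale $\lambda$ and an average error of order $\delta$. All proofs are in the Supplementary Material.

**Theorem 5.** *Under Assumptions 1–3, let $(D,v)$ be a cell and its value in a $\tau$-stationary system, and put $\sigma=(v-\tau)_+/\lambda$. Then $\sigma\le1$ and*
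$$\mathbb E_D(1-2\Phi^*)_+\le\max\{1-2\sigma,\ \delta+8\tau\},\tag{3}$$
$$\mathbb E_D(\Phi^*-\sigma)_+\le\delta\sigma+4\tau.\tag{4}$$

Inequality (4) has two consequences:
$$\mathbb E_D(2\Phi^*-1)_+\le(2\sigma-1)_++2\delta\sigma+8\tau,\tag{5}$$
$$(1-\sigma)\,f(\Phi^*=1\mid D)\le\delta\sigma+4\tau.\tag{6}$$
Inequalities (3) and (5) bound the cost of each possible label for the cell. Inequality (6) says that, up to $\tau$, at most a fraction $\delta\psi(\sigma)$ of the cell consists of anchor points. The cells together must contain nearly all of the anchor set, and this restricts $\lambda$.

### 3.2 Learning method

Algorithm 1 descends $\mathcal L$. Here $1/\tau$ is an integer and $G^+$ denotes the pseudoinverse. The parameters $N,B,\eta$ are specified in Section A.2.

**Algorithm 1 (variational descent).** Start from $h=0$ and repeat the following steps.

1. Draw $N$ fresh labeled and $N$ fresh unlabeled points. For a function $u$, put $\hat\mu(u)=\hat{\mathbb E}_{f_P'}[u]-\hat{\mathbb E}_f[hu]$.
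2. For $k=1,\dots,K=\Lambda/\tau+1$, let $C_k=\{(k-1)\tau\le h<k\tau\}$ and retain the unlabeled points in $C_k$. Let $G_k=\sum\bar x_i\bar x_i^\top$, summed over the retained points. While some retained point has $\bar x_i^\top G_k^+\bar x_i>B/N$, delete it and recompute $G_k$.
3. Define
$$D_k=\{x\in C_k:\bar x\in\operatorname{range}G_k,\ \bar x^\top G_k^+\bar x\le B/N\},\qquad \ell_k(x)=\bar x^\top G_k^+\hat\mu(\bar x1_{D_k}).$$
4. If some set $A=D_k\cap\{\pm\ell_k>t\}$ with $t\ge0$ has $|\hat\mu(1_A)|\ge2\eta$, add $\eta\operatorname{sign}(\hat\mu(1_A))1_A$ to $h$ and clip $h$ to $[0,\Lambda]$.
5. If there is no such set, stop. Return the nonempty cells $D_k$, the values $v_k=(k-\frac12)\tau$ and the empirical masses $\nu_k=\hat f(D_k)$.

**Proposition 6.** *Suppose $f_P'\le\Lambda f$. With probability at least $1-\tau$, Algorithm 1 returns a $\tau$-stationary system with $\nu_k>0$ and $\sum_k|\nu_k-f(D_k)|\le\tau$. Training and testing membership in a cell take time $\mathrm{poly}(d,b,\Lambda,1/\tau)$.*

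It remains to choose the scale. Let $T\in[0,1]$ be the fitted value of a random instance, divided by the largest fitted value. The posterior is approximately $mT$ for an unknown $m\le1$, and the normalization of VPU corresponds to $m=1$. A rule that predicts $+1$ with probability $q(T)$ has regret
$$\mathrm{Reg}_m(q)=\mathbb E\big[q(T)(1-2mT)_++(1-q(T))(2mT-1)_+\big].$$
By (6), the scale $m$ is compatible with Assumption 2 essentially only if $\delta\,\mathbb E\psi(mT)\ge a$. This motivates the definitions
$$W(T,m)=\min_q\max\{\mathrm{Reg}_1(q),\mathrm{Reg}_m(q)\},\qquad V(\kappa)=\sup\big\{W(T,m):\mathbb E\psi(mT)\ge1/\kappa\big\}.\tag{7}$$
The supremum is over $m\in(0,1)$ and finitely supported $T\in[0,1]$. We call a pair $(T,m)$ *feasible* if it satisfies the constraint in (7).

**Algorithm 2 (prior-free classification).**

1. Run Algorithm 1. Put $\rho_k=(v_k-\tau)_+$ and $t_k=\rho_k/\max_j\rho_j$. Let $T$ equal $t_k$ with probability $\nu_k$, and $0$ with the remaining probability.
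2. Let $m_0$ solve $\mathbb E\psi(m_0T)=a/\delta$. Find $m_1\in[m_0,\min\{m_0+\tau,1\}]$ by bisection.
3. Find a rule $q$ attaining $W(T,m_1)$ by linear programming.
4. Label the cell $D_k$ positive with probability $q(t_k)$, and negative otherwise. Label all points outside the cells negative.

If Algorithm 1 exceeds its time bound or all $\rho_k$ vanish, output a constant classifier.

### 3.3 Comparison with related work

*Selection bias.* Statistical analyses have used the class prior [8], known propensities [9], or separable classes [10]. For agnostic learning with an unknown prior, [10] also proves information-theoretic limits. In our model that kind of obstruction is absent, as the top row of Table 1 shows. Algorithms for learning from positive and imperfect unlabeled data appear in [11, 12], and [12] includes statistical query lower bounds for a Gaussian reference distribution. Monotone single-index models are applied to unbiased PU data in [13]. To our knowledge, none of these works separates efficient learning with the prior from efficient learning without it.

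*Algorithms.* Algorithm 1 combines known tools. Step 2 is a form of outlier removal [14, 15], which was used for halfspaces with Massart noise in [16]. The updates on level sets are those of multicalibration [17]. Learning monotone functions of a linear index through correlation tests goes back to Kalai [18]; see also [19]. The additions here are Theorem 5, which treats overlapping classes under unknown selection bias, and the optimal choice of scale in Algorithm 2.

*Hardness.* We follow the hidden-direction constructions for Massart halfspaces [20–22]. From Diakonikolas, Kane, Manurangsi and Ren [22] we take the use of rejection sampling, the removal of ambiguous boundary regions, and the polynomial lifting. Their cryptographic lower bound is tight up to a constant factor, while the sharp bound of [21] is for statistical queries. To obtain the function $V$ we need a likelihood ratio of $1+o(1)$ against all efficient algorithms, and we construct such an example in Section B.1.

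## 4 Theoretical analysis

We first show that the bound of [1] is attainable with either the prior or unlimited time.

**Theorem 7.** *Under Assumptions 1–3, expected excess risk at most $\delta+\varepsilon$ is achieved*

1. *in time $\mathrm{poly}(d,b,1/a,1/\varepsilon)$, if $\pi_P$ is given;*
2. *from $\mathrm{poly}(d,b,1/a,1/\varepsilon)$ samples without $\pi_P$, if time is unlimited.*

*Every learner has worst-case expected excess risk at least $(1-a)\delta/6$, even with $\pi_P$ and unlimited data and time.*

The next two theorems are the main result.

**Theorem 8.** *Under Assumptions 1–3, Algorithm 2 does not use $\pi_P$, runs in time $\mathrm{poly}(d,b,1/a,1/\varepsilon)$ for a suitable $\tau$, and satisfies*
$$\mathbb E\,\mathcal E(g)\le V(\delta/a)+2\delta+\varepsilon.$$

For the converse we use continuous learning with errors (CLWE) [23]. A CLWE sample is a pair $(\mathbf g,y)$ with $\mathbf g\sim\mathcal N(0,I_n)$ and $y\in\mathbb R/\mathbb Z$. In the *null* case, $y$ is uniform and independent of $\mathbf g$. In the *planted* case, $y=\gamma\langle\theta,\mathbf g\rangle+e \bmod 1$. Here $e\sim\mathcal N(0,\beta^2)$, and the uniformly random unit vector $\theta$ is shared by all samples.

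**Assumption 9.** There are $\gamma(n)\in[n^{1/2},n^{0.51}]$ and $\beta(n)\in(0,n^{-3}]$ for which every algorithm running in time $2^{n^{2/3}}$ distinguishes the two cases with advantage $o(1)$.

For $\gamma=\sqrt n$ and $\beta=n^{-3}$, CLWE has a quantum reduction from approximating worst-case lattice problems within polynomial factors [23]. The best known algorithms for those problems take exponential time. A classical reduction from learning with errors is given in [24].

**Theorem 10.** *Under Assumption 9, every efficient learner that is not given $\pi_P$ has worst-case expected excess risk at least*
$$V(\delta/a)-\delta$$
*over the instances satisfying Assumptions 1–3.*

**Proposition 11.** *For all $\kappa>0$,*
$$\frac{\kappa}{16+4\kappa}\le V(\kappa)\le\min\Big\{\frac\kappa4,\frac12\Big\}.$$
*Moreover, $V(\kappa)\le\frac{\kappa}{16(1-\kappa)}$ for $\kappa<1$, and $V(\kappa)=\frac12-\frac1{2\kappa}$ for $\kappa\ge3$.*

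**Corollary 12.** *Under Assumptions 1–3 and 9, and for $a\le1/2$, the optimal excess risk of efficient learners without the prior is $\Theta(\min\{1,\delta/a\})$. If $\delta\to0$ and $\delta/a\to\kappa\in(0,\infty)$, it converges to $V(\kappa)$, while the other three entries of Table 1 converge to zero.*

**Remark 13.** Theorem 10 covers every polynomial-time pipeline, including one that first estimates the prior or selects a model by validation on PU data. In the hard instances, the total variation distance between $f_P'$ and $f_P$ tends to zero with growing dimension. In contrast, exactly unbiased data satisfy Assumption 1 for every $\delta$, so Theorem 8 then gives arbitrarily small excess risk in polynomial time.

## 5 Conclusion

For monotone single-index models under small selection bias, the class prior does not change the order of the statistically optimal excess risk. Assuming CLWE is hard, it changes the efficiently attainable excess risk from order $\delta$ to $V(\delta/a)+O(\delta)$. Variational descent followed by a minimax choice of scale attains this value.

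The upper and lower bounds differ by $3\delta$. The lower bound uses worst-case feature distributions and step-shaped links, so it does not settle the logistic link or Gaussian features. We have not optimized the polynomial running time or run experiments.

## References

[1] H. Chen, F. Liu, Y. Wang, L. Zhao, H. Wu. A variational approach for learning from positive and unlabeled data. NeurIPS 2020. arXiv:1906.00642.

[2] M. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. NeurIPS 2014.

[3] R. Kiryo, G. Niu, M. du Plessis, M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. NeurIPS 2017.

[4] G. Blanchard, G. Lee, C. Scott. Semi-supervised novelty detection. JMLR, 2010.

[5] C. Scott. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. AISTATS 2015.

[6] S. Garg, Y. Wu, A. Smola, S. Balakrishnan, Z. Lipton. Mixture proportion estimation and PU learning: a modern approach. NeurIPS 2021.

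[7] T. Kanamori, S. Hido, M. Sugiyama. A least-squares approach to direct importance estimation. JMLR, 2009.

[8] M. Kato, T. Teshima, J. Honda. Learning from positive and unlabeled data with a selection bias. ICLR 2019.

[9] O. Coudray, C. Keribin, P. Massart, P. Pamphile. Risk bounds for PU learning under Selected At Random assumption. arXiv:2201.06277.

[10] F. Mansouri, S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354.

[11] J. Lee, A. Mehrotra, M. Zampetakis. Smoothed analysis of learning from positive samples. arXiv:2504.10428.

[12] I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.

[13] R. Dai, H. Song, R. F. Barber, G. Raskutti. Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.

[14] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. Algorithmica, 1998.

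[15] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.

[16] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. NeurIPS 2019.

[17] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.

[18] A. Kalai. Learning monotonic linear functions. COLT 2004.

[19] A. Gollakota, P. Gopalan, A. Klivans, K. Stavropoulos. Agnostically learning single-index models using omnipredictors. NeurIPS 2023.

[20] I. Diakonikolas, D. Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. COLT 2022.

[21] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. COLT 2022.

[22] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.

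[23] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC 2021.

[24] A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE and applications to learning Gaussian mixtures. FOCS 2022.

# Supplementary Material

## A Analysis of the learning method

### A.1 Proof of Theorem 5

We discard points of zero $f$-mass and put $z=w\cdot x$. By (2), the functional $\ell\mapsto\mathbb E_D[(r-v)\ell]$ on $\operatorname{span}\{1,z\}$ has norm at most $\tau$ with respect to the $L^1$ norm on $D$. By the Hahn–Banach theorem it is represented by a function $\chi$ with $|\chi|\le\tau$. Thus $s=r-v-\chi$ satisfies $\mathbb E_D[s]=\mathbb E_D[sz]=0$.

Let $z_1<\dots<z_J$ be the values of $z$ on $D$. If $J\ge2$, then
$$0=\mathbb E_D[sz]=\sum_{j<J}(z_{j+1}-z_j)\,\mathbb E_D[s1_{z>z_j}].$$
So some $j<J$ has $\mathbb E_D[s1_{z>z_j}]\le0$, and hence $\mathbb E_D[s1_{z\le z_j}]\ge0$. Put $D^+=D\cap\{z>z_j\}$, $D^-=D\setminus D^+$ and $\vartheta=\varphi(z_j)$. If $J=1$, put $D^+=D^-=D$ and $\vartheta=\varphi(z_1)$.

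In both cases $\Phi^*\le\vartheta$ on $D^-$ and $\Phi^*\ge\vartheta$ on $D^+$. Also $\mathbb E_{D^-}[r]\ge(v-\tau)_+$ and $\mathbb E_{D^+}[r]\le v+\tau$. Using (1) and $\delta\le1$, we get
$$\sigma\le\mathbb E_{D^-}[\Phi^*]\le\vartheta\le\mathbb E_{D^+}[\Phi^*]\le(1+\delta)\sigma+4\tau.\tag{8}$$
In particular $\sigma\le1$. It suffices to prove (3) and (4) on each of $D^+$ and $D^-$.

For (4), on $D^+$ we have $(\Phi^*-\sigma)_+=\Phi^*-\sigma$, whose mean is at most $\delta\sigma+4\tau$. On $D^-$ we have $(\Phi^*-\sigma)_+\le\vartheta-\sigma\le\delta\sigma+4\tau$.

For (3), first suppose $\vartheta<1/2$. On $D^-$ the integrand is $1-2\Phi^*$, whose mean is at most $1-2\sigma$. On $D^+$ it is at most $1-2\vartheta\le1-2\sigma$.

Now suppose $\vartheta\ge1/2$. The integrand vanishes on $D^+$ and is at most $(\vartheta-\Phi^*)/\vartheta$ on $D^-$. By (8), the mean of the latter is at most $(\delta\sigma+4\tau)/\vartheta\le\delta+8\tau$. ∎

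### A.2 Proof of Proposition 6

**Parameters.** Put
$$B=\Big\lceil\frac{4K(d+1)^2}{\tau}\ln\big(N(d+1)4^b\big)\Big\rceil,\qquad\eta=\frac{\tau}{24B},\qquad\xi=\frac{\eta}{\Lambda+1}.$$
Take $N\ge4K(d+1)/\tau$ with $N\ge C\xi^{-2}(d^2+\log(\Lambda/(\eta\tau)))$, for a large absolute constant $C$. Since $B$ depends only logarithmically on $N$, a polynomial $N$ suffices.

In each round, $h$ is fixed before the samples are drawn. Consider the sets defined by requiring $h(x)$ to lie in an interval, together with at most three polynomial inequalities of degree at most two. This class has VC dimension $O(d^2)$. By the VC inequality and a union bound, the following holds with probability at least $1-\tau$: in each of the first $\Lambda^2/\eta^2+1$ rounds, both empirical distributions are within $\xi$ of the true ones on every such set. We work on this event.

The cell $D_k$ uses two quadratic inequalities, because $\bar x\in\operatorname{range}G_k$ is equivalent to $\bar x^\top(I-G_kG_k^+)\bar x\le0$. Put $\mu(u)=\mathbb E_f[(r-h)u]$. Writing $h=\int_0^\Lambda1_{h>t}\,dt$ gives
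$$|\hat\mu(1_A)-\mu(1_A)|\le(1+\Lambda)\xi=\eta\tag{9}$$
for every set $A=D_k\cap\{\ell>t\}$ with $\ell$ affine.

**Termination.** By (9), an update has the sign of $\mu(1_A)$, and $|\mu(1_A)|\ge\eta$. It therefore lowers $\mathbb E_f[(h-r)^2]$ by at least $2\eta^2-\eta^2=\eta^2$. Clipping cannot increase this quantity, which is initially at most $\Lambda^2$. Hence there are at most $\Lambda^2/\eta^2$ updates.

In step 4 it suffices to try $t=0$ and the values of $|\ell_k|$ at sample points. All numbers are rationals of polynomial length, and $h(x)$ is evaluated by replaying the updates. So the running time is polynomial.

**Coverage.** The product of the nonzero eigenvalues of a nonzero $G_k$ is a coefficient of its characteristic polynomial up to sign. It is therefore a positive integer, and it is at most $(N(d+1)4^b)^{d+1}$.

A deletion either lowers the rank, which happens at most $d+1$ times, or multiplies this product by $1-\bar x_i^\top G_k^+\bar x_i\le e^{-B/N}$. There are at most $d+1$ positive ranks. The number of deletions in $C_k$ is thus at most
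$$(d+1)+\frac NB(d+1)^2\ln\big(N(d+1)4^b\big)\le\frac{N\tau}{2K}.$$
All retained points lie in $D_k$, and $\xi\le\tau/(4K)$. Hence $f(C_k\setminus D_k)\le\tau/(2K)+2\xi\le\tau/K$, and the cells have total mass at least $1-\tau$. Also $\sum_k|\nu_k-f(D_k)|\le K\xi\le\tau$.

If no point is retained, then $G_k=0$ and $D_k$ is empty. Otherwise $\nu_k>0$ and $f(D_k)>0$.

**Stationarity.** Fix a cell of the last round and omit the index $k$ from $D$ and $G$. For $\ell(x)=u\cdot\bar x$, put $M(\ell)^2=(B/N)\,u^\top Gu$. By Cauchy–Schwarz, $|\ell|\le M(\ell)$ on $D$. Therefore
$$\ell1_D=\int_0^{M(\ell)}\big(1_{D\cap\{\ell>t\}}-1_{D\cap\{-\ell>t\}}\big)\,dt.\tag{10}$$

Let $p=\hat\mu(\bar x1_D)$, which lies in the range of $G$. No update was made, so (10) gives
$$p^\top G^+p=\hat\mu(\ell_k1_D)\le4\eta M(\ell_k)=4\eta\sqrt{(B/N)\,p^\top G^+p}.$$
For every affine $\ell$ it follows that
$$|\hat\mu(\ell1_D)|=|u\cdot p|\le\sqrt{u^\top Gu}\sqrt{p^\top G^+p}\le4\eta M(\ell).$$
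By (9) and (10), $|\mu(\ell1_D)|\le6\eta M(\ell)$.

Next write $M=M(\ell)$. Integrating the VC bound over the level sets of $\ell^2$ gives
$$M^2/B\le\hat{\mathbb E}_f[\ell^21_D]\le\mathbb E_f[\ell^21_D]+\xi M^2\le M\,\mathbb E_f[|\ell|1_D]+\xi M^2.$$
Since $\xi\le1/(2B)$, we obtain $M\le2B\,\mathbb E_f[|\ell|1_D]$. Thus
$$|\mu(\ell1_D)|\le12\eta B\,\mathbb E_f[|\ell|1_D]=\tfrac\tau2\,\mathbb E_f[|\ell|1_D].$$
Finally, $|h-v_k|\le\tau/2$ on $D$, which yields (2). ∎

### A.3 Proof of Theorem 7

Take $\tau\le1/2$ and suppose we have a number $\tilde\pi$ with
$$1-\tau\le\tilde\pi\lambda\le1+\delta+\tau.\tag{11}$$
Run Algorithm 1. Predict $+1$ exactly on the cells with $\tilde\pi(v_k-\tau)_+\ge1/2$.

On such a cell $1-2\sigma\le\delta+\tau$, so (3) bounds its conditional excess risk by $\delta+8\tau$. On any other cell $\sigma\le1/2+\tau$, so (5) gives the bound $\delta+12\tau$. The uncovered mass and the failure probability add at most $2\tau$.

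For part 1, note that $\pi_P\lambda=c_2\in[1,1+\delta]$. So any approximation of $\pi_P$ with relative error at most $\tau/2$ satisfies (11).

For part 2 we use a maximal empirical ratio, as in [4, 5]. Let $\hat\lambda$ maximize $\hat f_P'(H)/\hat f(H)$ over halfspaces $H$ with $\hat f(H)\ge a/2$. With polynomially many samples and probability at least $1-\tau$, these ratios are within $\tau/8$ of the true ratios, and every halfspace of mass at least $a$ is eligible.

All true ratios are at most $\lambda$. The set $\{\Phi^*=1\}$ is the intersection of $\mathcal X$ with a halfspace, and its ratio is at least $\lambda/(1+\delta)$. Hence $\tilde\pi=1/\hat\lambda$ satisfies (11). Taking $\tau\le\varepsilon/15$ proves both parts.

For the lower bound, give the points $(1,0),(0,1),(1,1)$ the masses $\frac{1-a}2,\frac{1-a}2,a$. Put $\zeta=\delta/(2+\delta)$ and consider the two posteriors
$$\Big(\frac{1+\zeta}2,\frac{1-\zeta}2,1\Big)\quad\text{and}\quad\Big(\frac{1-\zeta}2,\frac{1+\zeta}2,1\Big).$$
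They satisfy Assumption 3 with $w=(2,1)$ and $w=(1,2)$, and they have the same prior. Both satisfy Assumption 1 with $f_P'\propto(\frac{1-a}4,\frac{1-a}4,a)$, since $(1+\zeta)/(1-\zeta)=1+\delta$.

The learner's input has the same distribution in both cases, and the two excess risks of any classifier sum to at least $(1-a)\zeta$. So one of the two expected excess risks is at least $(1-a)\zeta/2\ge(1-a)\delta/6$. ∎

### A.4 Proof of Theorem 8

Take $\tau<a/6$ and work on the event of Proposition 6. Put $\sigma_k=\rho_k/\lambda$ and $m=\max_k\sigma_k\le1$. Let $\alpha_k=f(\Phi^*=1\mid D_k)$. If $m<1$, then Assumption 2 and (6) give
$$a\le2\tau+\sum_k\nu_k\alpha_k\le2\tau+\delta\sum_k\nu_k\psi(\sigma_k)+\frac{4\tau}{1-m}.\tag{12}$$
This excludes $m=0$. So the $t_k$ are defined and $\sigma_k=mt_k$. Since $\mathbb P(T=1)>0$, the equation for $m_0$ has a unique solution in $(0,1)$.

Suppose $s=m_0-m>0$. Then $1-m\ge s$. As $\psi$ is convex and $\psi(0)=0$,
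$$\mathbb E\psi(mT)\le\frac m{m_0}\,\mathbb E\psi(m_0T)\le(1-s)\frac a\delta.$$
Substituting in (12) gives $sa\le2\tau+4\tau/s\le6\tau/s$. In all cases, therefore,
$$m\ge m_1-\tau-\sqrt{6\tau/a}.$$

If $m_1<1$, the pair $(T,m_1)$ is feasible for $\kappa=\delta/a$. If $m_1=1$, then $W(T,m_1)=0$. Either way $W(T,m_1)\le V(\delta/a)$.

The function $u\mapsto\mathrm{Reg}_u(q)$ is convex and 2-Lipschitz. By convexity it is at most $W(T,m_1)$ on $[m_1,1]$. Hence
$$\mathrm{Reg}_m(q)\le V(\delta/a)+2\tau+2\sqrt{6\tau/a}.$$

Now apply (3) and (5) to each cell. The uncovered mass costs at most $\tau$, and replacing $f(D_k)$ by $\nu_k$ costs at most $\tau$. So the expected excess risk on this event is at most $\mathrm{Reg}_m(q)+2\delta+10\tau$. Including the failure probability,
$$\mathbb E\,\mathcal E(g)\le V(\delta/a)+2\delta+13\tau+5\sqrt{\tau/a}.$$
Take $\tau$ to be a sufficiently small multiple of $a\varepsilon^2$. ∎

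### A.5 Proof of Proposition 11

Fix a feasible pair $(T,m)$. Put $A_+=(2T-1)_+$ and $A_-=(1-2mT)_+$, whose sum is positive because $m<1$. Define
$$F=\frac{A_+A_-}{A_++A_-}.$$
The rule $q=A_+/(A_++A_-)$ has $\mathrm{Reg}_1(q)=\mathrm{Reg}_m(q)=\mathbb EF$. Hence $W\le\mathbb EF\le1/2$.

Let $y=(1-m)/m$. We have $F>0$ only if $1/2<T<1/(2m)$, and then $F\le(A_++A_-)/4=T(1-m)/2\le y/4$. With $p=\mathbb P(mT<1/2)$, this gives
$$W(T,m)\le py/4.\tag{13}$$

Feasibility implies $1/y=\psi(m)\ge1/\kappa$, so $V(\kappa)\le\kappa/4$. It also implies $1/\kappa\le1+(1-p)/y$. For $\kappa<1$ we get $y\le(1-p)\kappa/(1-\kappa)$, and (13) gives $W\le\kappa/(16(1-\kappa))$.

For the lower bounds, suppose $T$ has an atom of mass $\nu$ at a point $t$ with $mt<1/2<t$. Every rule then has maximal regret at least $\nu\max\{(1-q(t))A_+,\,q(t)A_-\}\ge\nu F(t)$.

Take $m=2/(2+\kappa)$ and $T$ uniform on $\{1,1/(1+m)\}$. This pair is feasible because $\psi(m)=2/\kappa$. At the second atom $A_+=A_-=\kappa/(4+\kappa)$, so $V(\kappa)\ge\kappa/(16+4\kappa)$.

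Finally let $\kappa\ge3$ and $m_*=1/(1+\kappa)\le1/4$. The feasible pair $T\equiv1$, $m=m_*$ gives $V(\kappa)\ge(\kappa-1)/(2\kappa)$. Conversely, every feasible $m$ is at least $m_*$, and $F$ is nonincreasing in $m$. At $m=m_*$ and $t\in[1/2,1]$,
$$F(t)=\frac{1+m_*-2m_*t-1/(2t)}{1-m_*}.$$
This is nondecreasing in $t$ because $m_*\le1/4$. Its value at $t=1$ is $(\kappa-1)/(2\kappa)$. ∎

## B Analysis of the computational lower bound

### B.1 Concealing a halfspace

**Proposition 14.** *Under Assumption 9, for all large $n$ there are $d=2^{O(n^{3/5}\log n)}$, $b\le d$ and a distribution $Q$ on $\mathcal X$ with the following property. For each unit vector $\theta\in\mathbb R^n$ there are distributions $Q_0,Q_1$ on $\mathcal X$ and an affine function $z_\theta$ with no zero in $\mathcal X$ such that, for $H=\{z_\theta>0\}$:*

1. *$Q_0(H)=0$ and $Q_1(H)=1-o(1)$;*
2. *$Q_1(x)\le(1+o(1))Q_0(x)$ for every $x\notin H$;*
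3. *for uniformly random $\theta$, every $\mathrm{poly}(d)$-time algorithm distinguishes sample access to $(Q_0,Q_1)$ from sample access to $(Q,Q)$ with advantage $o(1)$.*

*The $o(1)$ terms in parts 1 and 2 are uniform in $\theta$ and $x$.*

*Proof.* The notation of this proof is local. As usual, real numbers are read to polynomially many bits, which perturbs each simulated sample by at most $2^{-n}$ in total variation.

Write $\mathbf g=\sqrt n(1+s)u$, where $u$ is uniform on the unit sphere and independent of $s$. Put $t=\gamma\sqrt n\langle\theta,u\rangle$. In the planted case,
$$y=(1+s)t+e\pmod 1.$$
Choose
$$\Delta=n^{-3/5},\quad\epsilon=n^{-1/20},\quad\xi=\epsilon/16,\quad\omega=n^{-2},\quad L=1/(8\Delta).$$
The density $p(s)$ of $s$ is proportional to $(1+s)^{n-1}e^{-n(1+s)^2/2}$, and $p(0)=\Theta(\sqrt n)$. Since $n\Delta^2\to0$, we have $p(s)=(1+o(1))p(0)$ uniformly on $I_0=[-\Delta,\Delta]$.

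Let $I_1$ be the set of $s$ with $|s|\le(1-\epsilon)\Delta$ and
$$\Big|\frac{(1+s)j}{1\pm\Delta}-j-\xi\Big|>5\omega\quad\text{for both signs and all integers }|j|\le L+1.\tag{14}$$
The condition for $j=0$ always holds. Every other condition removes an interval of length at most $20\omega$. Since $L\omega=o(\Delta)$, the set $I_1$ has length $(2-o(1))\Delta$.

**The samplers.** For $i\in\{0,1\}$, sampler $i$ draws CLWE samples until
$$s\in I_i\quad\text{and}\quad y\in i\xi+[-\omega,\omega]\pmod1,$$
and then outputs $u$. In the null case both outputs are uniform on the sphere.

In the planted case, put $k(v)=\mathbb P(|e|\le\omega,\ |v+e|\le\omega)$. This function is supported on $[-2\omega,2\omega]$ and has integral $(2-o(1))\omega$. Given $u$, the probability of acceptance with $|e|\le\omega$ is
$$q_i(t)=\sum_{j\in\mathbb Z}\int_{I_i}p(s)\,k\big((1+s)t-j-i\xi\big)\,ds.\tag{15}$$
The excluded event $|e|>\omega$ has probability at most $2e^{-n^2/2}$.

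The density of $t$ is unimodal with maximum $O(1/\gamma)$. The sum of a unimodal density over a shifted copy of $\mathbb Z$ differs from $1$ by at most its maximum. Hence, for each $s\in I_0$, the density of $(1+s)t\bmod1$ is uniformly $1+o(1)$. It follows that
$$Z_i\triangleq\mathbb E_u[q_i(t)]=(4+o(1))\,p(0)\Delta\omega\qquad(i=0,1).$$
The acceptance probabilities are thus inverse polynomial in $n$, in the null case as well. Up to total variation $2^{-n}$, the planted output of sampler $i$ has density $q_i/Z_i$ relative to the uniform distribution.

**The concealed set.** Define
$$S=\{t:|t|<L,\ \operatorname{dist}(t,\mathbb Z)>\Delta|t|+2\omega\}.$$
By (15), $q_0=0$ on $S$.

Call $j$ *active* at $t$ if $|(1+s)t-j-\xi|\le2\omega$ for some $s\in I_1$. Call it *covered* if $|t-j|+2\omega\le\Delta|t|$. Only active indices contribute to $q_1(t)$, and no index is active at $t=0$.

For $t\ne0$, substitute $v=(1+s)t$ in (15). Each term of $q_1(t)$ is at most $(1+o(1))\,p(0)|t|^{-1}\int k$. Each covered index contributes $(1+o(1))\,p(0)|t|^{-1}\int k$ to $q_0(t)$.

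We claim that for $t\notin S$ every active index is covered. If $|t|\ge L$, then
$$|t-j|+2\omega\le(1-\epsilon)\Delta|t|+\xi+4\omega\le\Delta|t|,$$
because $\epsilon\Delta|t|\ge\epsilon/8\ge\xi+4\omega$.

If $|t|<L$, an active $j$ satisfies $|t-j|\le\Delta|t|+\xi+2\omega<1/4$. So $j$ is the integer nearest to $t$, and $|j|\le L+1$. Since $t\notin S$, we have $|t-j|\le\Delta|t|+2\omega$. If $j$ were not covered, we would get $\big||t-j|-\Delta|t|\big|\le2\omega$. Then $|(1\pm\Delta)t-j|\le2\omega$ for one of the signs. For the $s\in I_1$ that makes $j$ active, this would give
$$\Big|\frac{(1+s)j}{1\pm\Delta}-j-\xi\Big|\le2\omega+2\omega\frac{1+\Delta}{1-\Delta}\le5\omega,$$
contrary to (14). This proves the claim, and hence
$$q_1(t)/Z_1\le(1+o(1))\,q_0(t)/Z_0\qquad(t\notin S).\tag{16}$$

Next put $L_0=\xi/(4\Delta)=n^{0.55}/64$. Suppose $|t|\le L_0$ and $j$ is active. As above, $j$ is the integer nearest to $t$, and
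$$|t-j|\ge\xi-\Delta|t|-2\omega>\Delta|t|+2\omega.$$
So $t\in S$. Since $q_1\le1$, concentration on the sphere bounds the mass that $q_1/Z_1$ gives to $\{t\notin S\}$ by
$$\frac{\mathbb P(|t|>L_0)}{Z_1}\le\frac{2e^{-L_0^2/(2\gamma^2)}}{Z_1}=o(1).\tag{17}$$

**Rounding and lifting.** The set $S$ is a union of $O(L)$ open intervals. It is therefore the positivity set of a polynomial $P$ of degree $D=O(n^{3/5})$.

Round $2^nu$ to $\tilde u\in\mathbb Z^n$, and let $x$ list all monomials in $\tilde u$ of degree at most $D$. Then $d\le(n+1)^D$, and we may take $b=nD\le d$. The number $\tilde t=\gamma\sqrt n\langle\theta,2^{-n}\tilde u\rangle$ is within $\gamma n2^{-n}$ of $t$, and $P(\tilde t)$ is an affine function of $x$. Define $z_\theta$ by subtracting a small positive constant from this function. As $\mathcal X$ is finite, we can do so without changing its positivity set in $\mathcal X$ and without leaving any zero there.

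Let $U$ be the set of $u$ for which $t$ is within $\gamma n2^{-n}$ of an endpoint of $S$. It has mass at most $\mathrm{poly}(n)2^{-n}$ under both densities $q_i/Z_i$. Let $Q_i$ be the law of $x$ when $u$ has density proportional to $q_i1_{U^c}$. Let $Q$ be the law of $x$ when $u$ is uniform.

Outside $U$, we have $x\in H$ exactly when $t\in S$. Part 1 follows from (17) and the vanishing of $q_0$ on $S$. Part 2 follows by integrating (16) over each rounding cell.

Finally, the samplers simulate $(Q,Q)$ in the null case and $(Q_0,Q_1)$ in the planted case, with total variation error $\mathrm{poly}(n)2^{-n}$ per draw. Since $\mathrm{poly}(d)=2^{o(n^{2/3})}$, part 3 follows from Assumption 9. ∎

### B.2 Proof of Theorem 10

Let $(T,m)$ be feasible for $\kappa=\delta/a$. We show that every efficient learner without the prior has worst-case expected excess risk at least $W(T,m)-\delta$. If $(1+\delta)m\ge1$, then (13) gives $W\le\delta/4$ and there is nothing to prove. So assume $(1+\delta)m<1$.

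**Preparation.** Replace $T$ by $1$ with probability $a$. This preserves feasibility and lowers $W$ by at most $aW\le a\kappa/4=\delta/4$.

The value $W$ is continuous in $m$ and in the locations and masses of the atoms. After an arbitrarily small perturbation, we may assume that these numbers are rational, that $(1+\delta)m<1$ and $\mathbb P(T=1)\ge a$ still hold, and that
$$\delta'\,\mathbb E\psi(mT)>a\quad\text{for some rational }\delta'<\delta.$$
Let $1=t_1>\dots>t_J\ge0$ be the atoms and $\nu_1,\dots,\nu_J$ their masses. Put
$$p_j=mt_j,\qquad\alpha_j=\delta'\psi(p_j)<1.$$
Then
$$(1-\alpha_j)p_j+\alpha_j=(1+\delta')p_j.\tag{18}$$

Encode a pair $(j,x)$ by $J$ blocks of $d+1$ coordinates, with $\bar x$ in block $j$ and zeros elsewhere. Given sample access to any pair $(Q_0,Q_1)$, we can sample from
$$f(j,x)=\nu_j\big[(1-\alpha_j)Q_0(x)+\alpha_jQ_1(x)\big],$$
$$f_P'(j,x)=Z^{-1}\nu_j\big[(1-\alpha_j)p_jQ_0(x)+\alpha_jQ_1(x)\big],$$
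where $Z=(1+\delta')m\,\mathbb ET$. We check that both cases of Proposition 14 give valid instances.

**The null instance.** Let $Q_0=Q_1=Q$ and define $\Phi^*(j,x)=t_j$. By (18), $f_P'=f_P$. The anchor mass is $\nu_1\ge a$. The posterior is linear in the constant coordinates of the blocks, so Assumptions 1–3 hold.

**The planted instance.** Take $(Q_0,Q_1)$ from Proposition 14, and define
$$\Phi^*(j,x)=\begin{cases}1,&x\in H,\\p_j,&x\notin H.\end{cases}$$
The anchor mass is $Q_1(H)\,\delta'\,\mathbb E\psi(mT)$, which exceeds $a$ for large $n$.

For Assumption 1, consider the ratio $Zf_P'/(\Phi^*f)$. If $p_j=0$, both $f_P'$ and $f_P$ vanish on block $j$. In the other blocks, the ratio equals $1$ on $H$ because $Q_0(H)=0$. Off $H$ it equals
$$\frac{(1-\alpha_j)p_j+\alpha_j\varrho}{p_j(1-\alpha_j+\alpha_j\varrho)},\qquad\varrho=\frac{Q_1(x)}{Q_0(x)}\in[0,1+o(1)].$$
This expression is increasing in $\varrho$. It equals $1$ at $\varrho=0$ and, by (18), $1+\delta'$ at $\varrho=1$. So it lies in $[1,1+\delta]$ for large $n$, and Assumption 1 holds.

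For Assumption 3, use the index $C_jz_\theta(x)$ on block $j$. This is a linear function of the encoded point. Since $\mathcal X$ is finite, we can choose $0<C_1<\dots<C_J$ so that all negative values from block $j+1$ lie below all negative values from block $j$. The posterior equals $1$ at positive index values and $p_j$ at the negative values from block $j$. As $1>p_1>\dots>p_J$, it is a nondecreasing function of the index.

The measures $Zf_P'$ and $\Phi^*f$ differ by total mass at most $Q_1(H^c)=o(1)$. This proves the claim about total variation in Remark 13.

**The excess risks.** Run the learner on $(f_P',f)$ and evaluate its classifier at $(j,X)$ for a fresh $X\sim Q_0$. Let $q(t_j)$ be the probability that the result is $+1$ in the null case. This procedure is a $\mathrm{poly}(d)$-time test. By Proposition 14, the corresponding probability in the planted case, averaged over $\theta$, is $q(t_j)+o(1)$.

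The expected excess risk on the null instance is $\mathrm{Reg}_1(q)$. Define $\tilde q(t_j)=1$ when $p_j\ge1/2$, and $\tilde q(t_j)=q(t_j)$ otherwise. Then $\mathrm{Reg}_1(\tilde q)\le\mathrm{Reg}_1(q)$.

For the planted instance, count only the $Q_0$ components of the blocks with $p_j<1/2$. There the posterior equals $p_j$ and $\alpha_j\le\delta$. The expected excess risk, averaged over $\theta$, is therefore at least
$$\sum_{j:\,p_j<1/2}\nu_j(1-\alpha_j)(1-2p_j)\,q(t_j)-o(1)\ \ge\ (1-\delta)\,\mathrm{Reg}_m(\tilde q)-o(1).$$

Hence the null instance or some planted instance has expected excess risk at least
$$(1-\delta)W-o(1)\ge W-\delta/2-o(1).$$
The preparation cost at most $\delta/4$ plus an arbitrarily small amount. Letting $n\to\infty$ and taking the supremum over feasible pairs proves the theorem. ∎

### B.3 Proof of Corollary 12

Put $V=V(\delta/a)$. Proposition 11 gives $\frac1{20}\min\{1,\delta/a\}\le V\le\frac12\min\{1,\delta/a\}$. Also $\delta\le\min\{1,\delta/a\}$, so Theorem 8 gives the upper bound.

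By Theorems 7 and 10, the optimal excess risk is at least $\max\{V-\delta,\ \delta/12\}\ge V/13$. This gives the lower bound.

For the limit, it remains to show that $V$ is continuous. It is clearly nondecreasing. Let $(T,m)$ be feasible for $(1+s)\kappa$, where $s>0$. If $(1+s)m\ge1$, then (13) gives $W(T,m)\le s/4$. Otherwise $(T,(1+s)m)$ is feasible for $\kappa$, by convexity of $\psi$, and $W(T,m)\le W(T,(1+s)m)+2s$. Thus $V((1+s)\kappa)\le V(\kappa)+2s$, and the limit follows from Theorems 7, 8 and 10. ∎
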